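# Nearly Maximal Bell Violation from Real Classical Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real classical shadows measure $n$ qubits in a random real Clifford basis. Hingane and Koh showed that a known noise channel acting after the circuit enters the protocol through one scalar $\beta$, and that the protocol is invertible exactly when $\beta\neq1$. We ask how far such measurement records are from any classical explanation. We give an explicit two-player game, with questions of $\binom n2$ bits, that real Clifford measurements on $n$ EPR pairs win with certainty and whose classical value is $2^{-n+\Theta(\sqrt n)}$. No game won with certainty using $n$ EPR pairs has classical value below $2^{-n}$, so the leading exponent is optimal among all games and measurements. The violation also tolerates noise. If both laboratories suffer the same single-qubit channel on every qubit after an ideal circuit, it grows exponentially in $n$ whenever $\beta\neq1$. With ideal measurements, it grows exponentially for $n$ copies of any entangled two-qubit isotropic state. The proof rests on a new Fourier inequality for quadratic forms over $\mathbb F_2$. The results are asymptotic, and the constants are large.

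## 1 Introduction

A classical shadow is a record of randomly chosen measurement bases and the outcomes observed in them [1]. In the real protocol of West *et al.* [2], the bases come from the real Clifford group. Hingane and Koh [3], building on Koh and Grewal [4], proved that this protocol remains unbiased on symmetric observables under very strong noise, provided the noise is known. Its scalar $\beta$ can fall from the noiseless value $d=2^n$ almost to $1$.

Invertibility does not say whether the records are still nonclassical. To test this, let two laboratories take shadows of the two halves of an entangled state, and compare their statistics with local hidden-variable models. A nonlocal game measures the gap by the ratio of the quantum and classical winning probabilities. With $n$ EPR pairs this ratio is at most $d$.

One might expect Clifford measurements to fall far short of that ceiling. On qudits of odd prime dimension, stabilizer measurements on stabilizer states have an exact local model [5]. On qubits, parallel repetition of the magic square game [6,7] gives an exponential ratio, but one no larger than $(9/8)^{n/2}<d^{0.085}$. We show that real Clifford measurements reach $d^{1-o(1)}$.

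### 1.1 Contributions

1. **A game with the optimal exponent (Theorem 3.5).** CZ and Hadamard gates on $n$ EPR pairs win our game with certainty. Its classical value is $2^{-n+\Theta(\sqrt n)}$. The $\sqrt n$ correction cannot be removed within our family of games.

2. **A level inequality (Theorem 3.3).** Every rule that selects one outcome in each graph-state basis has Fourier weight at most $2^{14r\sqrt n}$ on matrices of rank at most $r$, for each $r\ge1$.

3. **Contextuality of the Pauli group (Section 4).** Select an outcome for each Clifford measurement in any way. The values thereby assigned to $n-\omega(\sqrt n)$ random independent commuting Paulis are nearly uniform, even given those Paulis. The best correlation with a noncontextual assignment is $2^{-n/2+O(\sqrt n)}$.

4. **Noise (Section 5).** Suppose the source has fidelity $F$ with $n$ EPR pairs, and channels with scalars $\beta_A,\beta_B$ act after ideal circuits. The ratio is then at least $F\beta_A\beta_B\,d^{-1}2^{-O(\sqrt n)}$. For an ideal source and identical single-qubit noise, a sharper bound makes it exponential whenever the shadow channel is invertible.

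### 1.2 Relation to prior work

The order-$d$ ceiling is due to Junge and Palazuelos [8], who also gave a non-explicit violation of order $\sqrt d/\log d$. The closest earlier result is that of Buhrman, Regev, Scarpa and de Wolf [9]. They obtained a ratio $\Omega(d/\log^2d)$ from the Khot–Vishnoi game. That ratio is larger than ours by a factor $2^{O(\sqrt n)}$. However, its questions have exponential length, its measurements are not Clifford, and its quantum strategy wins with probability of order $1/n^2$. Their hidden matching game has a perfect quantum strategy, but gives a Bell violation of order $\sqrt d/\log d$. We know of no earlier ratio $d^{1-o(1)}$ with either a perfect strategy or Clifford measurements.

The Khot–Vishnoi game underlies the superactivation of nonlocality [10,11], which we obtain with Clifford circuits. Noise-tolerant certification of $\Omega(n)$ ebits by parallel repetition appears in [12]. Recent work on Pauli contextuality studies Boolean-valued frame functions [13] and violated three-observable contexts [14,15].

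Our game is a quadratic-form analogue of the Grassmann agreement test [16], and is related to the short code [17]. We borrow the outline of the proof from global hypercontractivity [16,18,19] and its use for optimal soundness by Minzer and Zheng [20]: separate low from high rank, and control low rank by high moments and restrictions. We do not use their theorems. The link between Clifford moments and self-orthogonal codes comes from [21,22]. The new steps are a submultiplicative norm (Lemma A.2) and its control for every classical strategy (Lemma B.1).

### 1.3 Structure of the paper

Section 2 sets up the tools. Part I treats graph-state bases, Part II uniformly random Clifford bases, and Part III noise. Section 6 lists open problems. Appendices A–C contain the longer proofs.

## 2 Preliminaries and Notation

Let $d=2^n$, $V=\mathbb F_2^n$, $\Pi_b=|b\rangle\langle b|$ and $|\Phi\rangle=d^{-1/2}\sum_x|x\rangle|x\rangle$.

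### 2.1 Real classical shadows and the noise model

The protocol draws a uniformly random real Clifford unitary $U$, applies it, and measures in the computational basis. In the model of [3,4], a fixed quantum channel $\mathcal E$ acts between the circuit and the measurement. Its scalar is

$$\beta=\sum_b\langle b|\mathcal E(\Pi_b)|b\rangle .$$

The shadow channel is invertible on symmetric operators if and only if $\beta\ne1$ [3].

### 2.2 Nonlocal games

A referee sends questions to two players who cannot communicate, and accepts or rejects their answers. The *classical value* $\omega_c$ is the largest winning probability achievable with shared randomness. The *violation* of a quantum strategy is its winning probability divided by $\omega_c$. A violation above $1$ excludes every local model.

**Fact 2.1 (The ceiling; cf. [8,23]).** *Players sharing a state of Schmidt number at most $D$ win any game with probability at most $D\omega_c$.*

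*Proof.* It suffices to treat $|\psi\rangle=\sum_{i\le D}\sqrt{\lambda_i}|ii\rangle$. Let $u=\sum_i\lambda_i^{1/4}e^{\mathrm i\theta_i}|i\rangle$ with independent uniform phases. The random product vector $u\otimes\bar u$ has mean $\psi$, so

$$|\psi\rangle\langle\psi|\preceq\mathbb E\,|u\otimes\bar u\rangle\langle u\otimes\bar u|.$$

The right side is separable and has trace $(\sum_i\sqrt{\lambda_i})^2\le D$. Separable states win with probability at most $\omega_c$. ∎

### 2.3 Graph-state bases and quadratic forms

A quadratic form on $V$ is a function $Q(x)=\sum_{i\le l}q_{il}x_ix_l$. Its *polar form* is

$$x^\intercal B_Qy=Q(x+y)+Q(x)+Q(y).$$

The matrix $B_Q$ is *alternating*, meaning symmetric with zero diagonal. The quadratic forms with polar form $B$ are the $d$ functions

$$Q_{B,b}(x)=\sum_{i<l}B_{il}x_ix_l+b\cdot x,\qquad b\in V.$$

Let $U_B$ apply CZ to every pair with $B_{il}=1$ and then a Hadamard gate to every qubit. Outcome $b$ of this circuit corresponds to the vector

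$$|Q\rangle=U_B^\intercal|b\rangle=d^{-1/2}\sum_x(-1)^{Q(x)}|x\rangle,\qquad Q=Q_{B,b}.$$

The commuting real symmetric Paulis $K_{a,B}=X^aZ^{Ba}$ satisfy

$$K_{a,B}|Q\rangle=(-1)^{Q(a)}|Q\rangle. \tag{1}$$

For a subspace $A\le V$, we write $B|_A$ for the map $A\to V$, $a\mapsto Ba$. It determines the operators $K_{a,B}$ with $a\in A$.

### 2.4 The Fourier toolbox

Quadratic forms make up an abelian group. Its characters are indexed by symmetric matrices $M$:

$$\chi_M(Q)=(-1)^{\sum_{i\le l}q_{il}M_{il}},\qquad \hat f(M)=\mathbb E_Q\,f(Q)\chi_M(Q).$$

Expectations and $L^p$ norms of functions of $Q$ use the uniform measure. We have

$$\chi_{xx^\intercal}(Q)=(-1)^{Q(x)},\qquad \chi_{xy^\intercal+yx^\intercal}(Q)=(-1)^{x^\intercal B_Qy}. \tag{2}$$

The matrices $xx^\intercal$ span the symmetric matrices, so the pairing is independent of the basis.

Let $A\wedge V$ be the span of the matrices $ay^\intercal+ya^\intercal$ with $a\in A$ and $y\in V$. It indexes exactly the characters that are functions of $B_Q|_A$. If $V=A\oplus V'$ and $\pi$ is the projection onto $V'$, every symmetric $M$ satisfies

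$$M\equiv\pi M\pi^\intercal+\alpha\alpha^\intercal \pmod{A\wedge V}\quad\text{for some }\alpha\in A. \tag{3}$$

This follows by expanding $M=xx^\intercal$ and summing.

We use three standard facts.

- A non-alternating symmetric binary matrix of rank $r$ equals $TT^\intercal$ for a matrix $T$ with $r$ independent columns [24].
- The Möbius function of an interval of length $u$ in the lattice of binary subspaces is $\mu_u=(-1)^u2^{u(u-1)/2}$.
- The space $\mathbb F_2^r$ has at most $4\cdot2^{u(r-u)}$ subspaces of dimension $u$, and at most $2^{ru}$ subspaces of dimension at most $u$.

## 3 Part I: Graph-State Bases

**Setting 3.1 (The game $\mathsf G_{n,k}$).** Fix $1\le k\le n$, and put $j=n-k$ and $C=340$.

- **(S1) Questions.** The referee draws a uniform $k$-dimensional subspace $A\le V$ and an independent uniform alternating matrix $B$. The referee then draws a uniform alternating $B'$ subject to $B'|_A=B|_A$. Alice receives $B$ and Bob receives $B'$. Neither is told $A$.
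- **(S2) Answers.** The players return $b,b'\in V$, which specify $Q=Q_{B,b}$ and $Q'=Q_{B',b'}$.
- **(S3) Test.** They win if $Q(a)=Q'(a)$ for every $a\in A$.

Since $Q+Q'$ is linear on $A$, the referee need only check a basis of $A$.

### 3.1 The quantum strategy

**Proposition 3.2.** *Suppose the players share a state $\varrho$, apply $U_B$ and $U_{B'}$, and return their outcomes. They win with probability at least $F=\langle\Phi|\varrho|\Phi\rangle$. In particular, $n$ EPR pairs win with certainty.*

*Proof.* For $a\in A$ we have $K_{a,B}=K_{a,B'}$. By (1), the winning event is the joint $+1$ eigenspace of the operators $K_{a,B}\otimes K_{a,B}$, $a\in A$. Each $K_{a,B}$ is real orthogonal, so this eigenspace contains $\Phi$. ∎

### 3.2 The classical value

A *rule* is a possibly randomized choice, for every $B$, of a form $Q$ with $B_Q=B$. Its density $f(Q)=d\Pr[Q\mid B_Q]$ averages to $1$ over the forms with any given polar form. More generally, call a real function $f$ *admissible* if

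$$\mathbb E\big[\,|f(Q)|\ \big|\ B_Q=B\,\big]\le1\quad\text{for every alternating }B.$$

An admissible function has $\|f\|_1\le1$, $\|f\|_\infty\le d$ and $\|f\|_2^2\le d$. For a deterministic rule the total Fourier weight is exactly $d$. The next theorem says that very little of it can lie at low rank.

**Theorem 3.3 (Level inequality).** *For every admissible $f$ and every integer $r\ge1$,*

$$\sum_{\operatorname{rank}M\le r}\hat f(M)^2\le2^{14r\sqrt n}.$$

The proof is in Appendices A and B. Appendix C deduces the following.

**Proposition 3.4 (Collision bound).** *Suppose $j\ge C\sqrt n$. For any rule, let $p(\,\cdot\mid A,B|_A)$ be the conditional law of $Q|_A$. Then*

$$\mathbb E_{A,B}\sum_\sigma p(\sigma\mid A,B|_A)^2\le2^{-k}\big(1+2^{C\sqrt n-j}\big).$$

**Theorem 3.5 (Classical value).** *For every $k$,*

$$\omega_c(\mathsf G_{n,k})\ge\max\big\{2^{-k},\,2^{-j(j-1)/2}\big\}.$$

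*If $j\ge C\sqrt n$, then*

$$\omega_c(\mathsf G_{n,k})\le2^{-k}\big(1+2^{C\sqrt n-j}\big).$$

*In particular, whenever $k_*=n-\lceil C\sqrt n\,\rceil$ is positive,*

$$2^{-n+C\sqrt n}\le\omega_c(\mathsf G_{n,k_*})\le2^{-n+C\sqrt n+2}. \tag{4}$$

*Proof.* Uniformly random answers win with probability $2^{-k}$. A common deterministic rule wins whenever $B=B'$, which has probability $2^{-j(j-1)/2}$.

For the upper bound, fix the shared randomness. Given $(A,B|_A)$, the two questions are independent. The winning probability is therefore $\mathbb E\sum_\sigma p(\sigma)p'(\sigma)$, where $p,p'$ are the conditional laws for the two rules. Apply Cauchy–Schwarz and Proposition 3.4. ∎

By Fact 2.1, the leading exponent in (4) is optimal among all games that $n$ EPR pairs win with certainty. The lower bound also shows that, for $n\ge4$, no choice of $k$ gives a value below $2^{-n+\sqrt n}$.

**Remark 3.6 (Why qubits).** Over a field of odd characteristic, both players could answer with $\frac12x^\intercal Bx$, each using their own question, and would always win. Our proof uses characteristic two in equation (8).

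## 4 Part II: Uniformly Random Clifford Bases

**Setting 4.1.** Let $U$ be uniform in either the real Clifford group or the full Clifford group. Its *context* $L_U$ is the $n$-dimensional binary space of Paulis, modulo phase, that $U$ diagonalizes. Fix a Hermitian representative of each Pauli.

Let $S$ be a uniform $k$-dimensional subspace of $L_U$. An arbitrary rule selects an outcome $b$ from $U$ alone. The *syndrome* $\sigma$ lists the eigenvalues of the elements of $S$ on $U^\dagger|b\rangle$. Given $S$, it has $2^k$ possible values.

### 4.1 The syndrome is nearly uniform

Under a noncontextual rule, $S$ would determine $\sigma$. In fact it can reveal almost nothing about $\sigma$.

**Proposition 4.2.** *Suppose $n-k\ge C\sqrt n$, and put $\delta=2^{C\sqrt n-(n-k)}$. Every rule satisfies*

$$\mathbb E_S\sum_\sigma\Pr[\sigma\mid S]^2\le2^{-k}(1+\delta).$$

*Hence the law of $\sigma$ given $S$ has average total variation distance at most $\sqrt\delta/2$ from uniform.*

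*Proof.* Draw $A,B$ as in (S1), and an independent uniform element $W$ of the group. Put

$$U=U_BW,\qquad S=\{W^\dagger K_{a,B}W:a\in A\}.$$

Then $U$ is uniform and independent of $(A,B)$, so $(U,S)$ has the required law.

For fixed $W$, the given rule is a rule in the sense of Part I. The data $(W,A,B|_A)$ determine $S$. Given these data, $\sigma$ and $Q|_A$ determine each other. Proposition 3.4 therefore bounds the collision probability conditioned on $(W,A,B|_A)$. By convexity, conditioning only on $S$ cannot increase its average. The last assertion follows from Cauchy–Schwarz. ∎

### 4.2 Single observables

**Corollary 4.3.** *For an assignment $v$ of signs to Paulis, define*

$$\Gamma(v)=\mathbb E_U\max_b\frac1{d-1}\sum_{P\in L_U\setminus\{I\}}v(P)\langle b|UPU^\dagger|b\rangle .$$

*If $n-1\ge C\sqrt n$, then $2^{-(n+3)/2}\le\max_v\Gamma(v)\le2^{-(n-1)/2+C\sqrt n/2}$.*

*Proof.* Take $k=1$ and the rule that selects a maximizing $b$. Let $m(P)$ be the mean eigenvalue that it assigns to $P$, given $P\in L_U$. Proposition 4.2 says that $\mathbb E_Pm(P)^2\le\delta$. Thus $\Gamma(v)=\mathbb E_Pv(P)m(P)\le\sqrt\delta$.

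For the lower bound, choose $v$ uniformly. For fixed $U$, the sum over $P$ has mean zero in $b$, so its maximum is at least half its mean absolute value. By Khintchine's inequality, its expected absolute value is at least $\sqrt{(d-1)/2}$. ∎

## 5 Part III: Real Classical Shadows with Noise

**Setting 5.1.** Play $\mathsf G_{n,k_*}$ with the following changes.

- **(S1) Circuits.** The referee also draws a uniform real Clifford $W$ and uniform Paulis $P=X^xZ^z$ and $P'=X^{x'}Z^{z'}$, all independently. The laboratories receive $U=PU_BW$ and $U'=P'U_{B'}W$.
- **(S2) Noise.** They share a state of fidelity $F$ with $\Phi$. Each applies its circuit ideally, suffers a fixed channel $\mathcal E_A$ or $\mathcal E_B$, and measures.
- **(S3) Test.** The referee adds $x$ and $x'$ to the respective outcomes and applies the original test.

Each of $U,U'$ is exactly uniform in the real Clifford group, so each laboratory runs the noisy protocol of [3]. The extra variables are independent of $(A,B,B')$ and can be treated as shared randomness. The upper bound in (4) therefore still applies.

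### 5.1 The violation under noise

For a channel $\mathcal E$, define the probability distribution

$$\tau(e)=\frac1d\sum_y\langle y|\mathcal E(\Pi_{y+e})|y\rangle,\qquad\text{so that }\tau(0)=\beta/d .$$

**Proposition 5.2.** *In Setting 5.1 the laboratories win with probability at least*

$$F\sum_e\tau_A(e)\tau_B(e)\ \ge\ F\beta_A\beta_B/d^2 .$$

*Their violation is at least $2^{n-C\sqrt n-2}$ times this probability.*

*Proof.* After the referee's correction, the measurement following $U_BW$ has effects

$$\mathbb E_{x,z}\,Z^zX^x\,\mathcal E_A^*(\Pi_{b+x})\,X^xZ^z=\sum_e\tau_A(e)\Pi_{b+e}.$$

Indeed, the average over $z$ removes the off-diagonal entries, and the average over $x$ gives the stated diagonal. The same holds for Bob.

The corrected outcomes are thus distributed as the ideal outcomes plus independent errors $e\sim\tau_A$ and $e'\sim\tau_B$. The test is unchanged when $e=e'$. Since $W\otimes W$ fixes $\Phi$, the ideal outcomes win with probability at least $F$ by Proposition 3.2. Finally, apply (4). ∎

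### 5.2 Noise models

**One noisy laboratory.** Let the source and Bob be ideal. For any channel on Alice's side, the violation is at least $\beta\,2^{-C\sqrt n-2}$.

For the depolarizing channel $\rho\mapsto p\rho+(1-p)I/d$, the records are therefore nonlocal once $p>2^{-n+C\sqrt n+2}$. For $p\le1/(d+1)$ they are local, because the channel can be moved onto the source, which becomes separable [25]. The two thresholds have the same leading exponent.

**Identical single-qubit noise.** Let $F=1$ and $\mathcal E_A=\mathcal E_B=\mathcal E_1^{\otimes n}$, with $\mathcal E_1$ fixed. Put $\Lambda=\frac12\operatorname{tr}[Z\mathcal E_1(Z)]$. Then $\beta=(1+\Lambda)^n$, and $\tau$ consists of independent bit flips of rate $(1-\Lambda)/2$. Hence $\sum_e\tau(e)^2=((1+\Lambda^2)/2)^n$, and the violation is at least

$$(1+\Lambda^2)^n\,2^{-C\sqrt n-2}.$$

This grows exponentially whenever $\Lambda\ne0$, which is precisely the invertibility condition $\beta\ne1$ of [3]. For example, it covers every fixed readout flip rate below $1/2$.

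**A noisy source.** With ideal measurements on $n$ copies of a two-qubit state of EPR fidelity $F_1$, the violation is at least $(2F_1)^n2^{-C\sqrt n-2}$. A two-qubit isotropic state is entangled exactly when $F_1>1/2$ [25]. Every such entangled state therefore becomes nonlocal under Clifford measurements on sufficiently many copies.

### 5.3 Certifying entanglement

**Corollary 5.3.** *If arbitrary devices win $\mathsf G_{n,k_*}$ with probability $w$, their shared state has Schmidt number at least $w\,2^{n-C\sqrt n-2}$.*

*Proof.* Combine Fact 2.1 with (4). ∎

Any constant winning probability thus certifies Schmidt number $2^{n-O(\sqrt n)}$ without trusting the measurements.

## 6 Discussion

Real Clifford measurements attain the largest possible exponent of Bell violation, and they do so with a perfect strategy. This leaves enough room for the violation to survive whenever identical single-qubit noise leaves the shadow channel invertible.

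The results have practical limits. Our constant makes $k_*$ positive only for $n>10^5$. Under strong noise the winning probability is exponentially small, so observing the violation takes exponentially many rounds. Three problems remain open.

1. **Polynomial loss.** Does some other Clifford game have violation $2^n/\operatorname{poly}(n)$?
2. **Small systems.** What is the sharp constant in the threshold $j=\Theta(\sqrt n)$, and how large is the violation for tens of qubits?
3. **Noise inside the circuit.** How much of the exponent survives when every gate is faulty?

## Appendix A. A submultiplicative norm

In Appendices A and B we allow any dimension $m\le n$, and write $V=\mathbb F_2^m$ and $d=2^m$.

For $E\le\mathbb F_2^r$, let $V\otimes E$ denote the $d^{\dim E}$ matrices of size $m\times r$ whose rows lie in $E$. Consider real functions $c$ on $\mathbb F_2^{m\times r}$, with the counting inner product and its norm $\|c\|$. Define

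$$(\mathsf W_{Y,Y'}c)(T)=(-1)^{\operatorname{tr}(T^\intercal Y')}c(T+Y).$$

Let $\mathcal W(E)$ consist of the $d^{2\dim E}$ operators with $Y,Y'\in V\otimes E$. Operators belonging to orthogonal subspaces commute.

If $N$ is *self-orthogonal*, meaning $N\subseteq N^\perp$, then $\mathcal W(N)$ is an abelian group of symmetric involutions. Each character $\theta$ of this group gives an orthogonal projector

$$\mathsf P=d^{-2\dim N}\sum_{\mathsf W\in\mathcal W(N)}\theta(\mathsf W)\,\mathsf W,$$

which we call an *$N$-projector*. For fixed $N$, these projectors sum to the identity. Define

$$\|c\|_*=\max_{N,\mathsf P}\ d^{\dim N/2}\|\mathsf Pc\|,$$

where the maximum is over all self-orthogonal $N$, including $0$, and all $N$-projectors.

**Lemma A.1.** *For any $E\le\mathbb F_2^r$, with radical $R=E\cap E^\perp$,*

$$\sum_{\mathsf W\in\mathcal W(E)}\langle c,\mathsf Wc\rangle^2\le d^{\dim E+\dim R}\sum_{\mathsf P}\|\mathsf Pc\|^4,$$

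*where $\mathsf P$ ranges over the $R$-projectors.*

*Proof.* Write $E=R\oplus E'$. The dot product is nondegenerate on $E'$, so $\mathbb F_2^r=E'\oplus E'^\perp$. The elements of $\mathcal W(E')$ therefore form the Pauli basis, up to phases, of a tensor factor of dimension $d^{\dim E'}$. Bounding the purity of the reduced state on this factor gives

$$\sum_{\mathsf W'\in\mathcal W(E')}\langle u,\mathsf W'u\rangle^2\le d^{\dim E'}\|u\|^4\quad\text{for every }u. \tag{5}$$

Each element of $\mathcal W(E)$ is uniquely a product $\mathsf W''\mathsf W'$, with $\mathsf W''\in\mathcal W(R)$ and $\mathsf W'\in\mathcal W(E')$. The operator $\mathsf W'$ commutes with the $R$-projectors. Parseval's identity on $\mathcal W(R)$ gives

$$\sum_{\mathsf W''}\langle c,\mathsf W''\mathsf W'c\rangle^2=d^{2\dim R}\sum_{\mathsf P}\langle\mathsf Pc,\mathsf W'\mathsf Pc\rangle^2 .$$

Sum over $\mathsf W'$ and apply (5). ∎

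**Lemma A.2 (Submultiplicativity).** *Let $(c_1\otimes c_2)(T_1|T_2)=c_1(T_1)c_2(T_2)$, where $T_i$ has $r_i$ columns. Then*

$$\|c_1\otimes c_2\|_*\le\|c_1\|_*\|c_2\|_* .$$

*Proof.* Normalize $\|c_1\|_*=\|c_2\|_*=1$. Let $N\le\mathbb F_2^{r_1}\oplus\mathbb F_2^{r_2}$ be self-orthogonal of dimension $s$, and let $\mathsf P$ be an $N$-projector.

Let $N_i$ be the intersection of $N$ with the $i$th summand, and put $s_i=\dim N_i$. Let $E_i$ be the projection of $N$ to that summand, and let $R_i$ be its radical. Then

$$N_i\subseteq R_i,\qquad \dim E_i=s-s_{3-i}.$$

Restricting the character of $\mathsf P$ gives $N_i$-projectors $\mathsf P_i$ with $\mathsf P=\mathsf P(\mathsf P_1\otimes\mathsf P_2)$. Put $u_i=\mathsf P_ic_i$, so that $\|u_i\|^2\le d^{-s_i}$.

For any $R_i$-projector $\mathsf P'$, the vector $\mathsf P'u_i$ is either $0$ or $\mathsf P'c_i$. Its squared norm is thus at most $d^{-\dim R_i}$. These squared norms sum to $\|u_i\|^2$. Lemma A.1 now gives

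$$\sum_{\mathsf W\in\mathcal W(E_i)}\langle u_i,\mathsf Wu_i\rangle^2\le d^{\dim E_i-s_i}=d^{s-s_1-s_2}.$$

Every $\mathsf W\in\mathcal W(N)$ factors as $\mathsf W_1\otimes\mathsf W_2$. The map $\mathsf W\mapsto\mathsf W_i$ is $d^{2s_{3-i}}$-to-one onto $\mathcal W(E_i)$. By Cauchy–Schwarz,

$$\begin{aligned}
\|\mathsf P(c_1\otimes c_2)\|^2&\le d^{-2s}\sum_{\mathsf W\in\mathcal W(N)}|\langle u_1,\mathsf W_1u_1\rangle|\,|\langle u_2,\mathsf W_2u_2\rangle|\\
&\le d^{-2s}\,d^{s_1+s_2}\,d^{s-s_1-s_2}=d^{-s}.\qquad∎
\end{aligned}$$

**Lemma A.3 (Moments).** *Let $g(Q)=\sum_Tc(T)\chi_{TT^\intercal}(Q)$, where $T$ has $r$ columns. For every even $t\ge2$,*

$$\|g\|_t\le2^{r^2t}\|c\|_* .$$

*Proof.* Put $h=rt$. Orthogonality of characters gives

$$\mathbb E\,g^t=\sum_{T\in\mathbb F_2^{m\times h}:\ TT^\intercal=0}c^{\otimes t}(T).$$

The condition $TT^\intercal=0$ says that the row space $N_0$ of $T$ is self-orthogonal. Möbius inversion therefore gives

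$$\mathbb E\,g^t=\sum_{N_0\text{ self-orthogonal}}\ \sum_{N\le N_0}\mu_{\dim N_0-\dim N}\,\langle 1_{V\otimes N},c^{\otimes t}\rangle .$$

The vector $1_{V\otimes N}$ is fixed by $\mathcal W(N)$ and has norm $d^{\dim N/2}$. Each inner product is thus at most $\|c^{\otimes t}\|_*\le\|c\|_*^t$ in absolute value.

Since $\dim N_0\le h/2$, there are at most $2^{h^2/2}$ choices of $N_0$, and at most $2^{h^2/4}$ choices of $N$ for each. Every Möbius coefficient has absolute value at most $2^{h^2/8}$. Hence $\mathbb E\,g^t\le2^{h^2}\|c\|_*^t$. ∎

## Appendix B. Proof of Theorem 3.3

Let $w_r$ be the supremum of $\sum_{\operatorname{rank}M\le r}\hat f(M)^2$ over all admissible functions in all dimensions $m\le n$. It is nondecreasing in $r$, and $1\le w_r\le2^n$. We will bound $w_r$ in terms of its own square root.

View an $m\times r$ matrix as a linear map $\mathbb F_2^r\to V$.

**Lemma B.1.** *Let $f$ be admissible, and put $c(T)=\hat f(TT^\intercal)\,1[T\text{ is injective}]$. Then*

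$$\|c\|_*\le2^{2r^2}\sqrt{w_r}.$$

*Proof.* Fix a self-orthogonal $N$ of dimension $s\le r/2$ and an $N$-projector $\mathsf P$.

*Step 1: expand the projector.* The projector prescribes the restriction $T|_N$, and averages over shifts $Y\in V\otimes N$ against a character $\theta(Y)$. Cosets of $V\otimes N$ correspond to restrictions $\xi=T|_{N^\perp}$. Choose a representative $T_\xi$ of each coset. Since a coset has $d^s$ elements,

$$d^s\|\mathsf Pc\|^2=\sum_\xi\Big|\sum_{Y\in V\otimes N}\theta(Y)\,c(T_\xi+Y)\Big|^2. \tag{6}$$

Only injective $\xi$ with the prescribed restriction to $N$ contribute. All sums over $\xi$ below have this range, which we may assume is nonempty.

*Step 2: remove the injectivity condition.* Use the identity

$$1[\ker T=0]=\sum_{J\le\ker T}\mu_{\dim J}.$$

Since $\xi$ is injective, only subspaces with $J\cap N^\perp=0$ occur. They have dimension at most $s$, so

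$$\sum_J|\mu_{\dim J}|\le2^{r^2/2+r^2/8}\le2^{r^2}.$$

Fix such a $J$. For each $\xi$, choose an extension $T_{\xi,J}$ that vanishes on $J$. The extensions with this property form the coset $T_{\xi,J}+V\otimes N'$, where $N'=N\cap J^\perp$. Put

$$\Sigma_\xi=\sum_{Y\in V\otimes N'}\theta(Y)\,\hat f\big((T_{\xi,J}+Y)(T_{\xi,J}+Y)^\intercal\big).$$

The contribution of $J$ to the inner sum in (6) is $\pm\mu_{\dim J}\Sigma_\xi$. By the triangle inequality, it suffices to prove

$$\sum_\xi\Sigma_\xi^2\le2^{2r^2}w_r. \tag{7}$$

*Step 3: the shifts restrict only the question.* Let $\nu_1,\dots,\nu_u$ be a basis of $N'$, and put $a_i=\xi(\nu_i)$. These vectors are independent and do not depend on $\xi$. Write

$$Y=\sum_iy_i\nu_i^\intercal,\qquad\theta(Y)=(-1)^{\sum_iz_i\cdot y_i},\qquad M_\xi=T_{\xi,J}T_{\xi,J}^\intercal .$$

Self-orthogonality gives $YY^\intercal=0$, so

$$(T_{\xi,J}+Y)(T_{\xi,J}+Y)^\intercal=M_\xi+\sum_i(a_iy_i^\intercal+y_ia_i^\intercal). \tag{8}$$

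The added matrix is alternating. Its character therefore depends only on the polar form of $Q$.

Let $\mathcal Z$ be the event that $B_Qa_i=z_i$ for all $i$. Summing over the $y_i$ and using (2) gives

$$\Sigma_\xi=d^u\,\mathbb E[f\chi_{M_\xi}1_{\mathcal Z}].$$

If $\mathcal Z$ is empty, (7) is immediate. Otherwise, in a basis extending the $a_i$, it fixes $um-u(u+1)/2$ independent entries of $B_Q$. Thus

$$\Sigma_\xi=2^{u(u+1)/2}\,\mathbb E[f\chi_{M_\xi}\mid\mathcal Z].$$

*Step 4: pass to fewer variables.* Write $V=A\oplus V'$ with $A=\operatorname{span}(a_1,\dots,a_u)$, and let $\pi$ project onto $V'$. Given $\mathcal Z$, the restriction $Q|_{V'}$ is uniform. For $\alpha\in A$, define

$$f_\alpha(Q')=\mathbb E\big[f(Q)(-1)^{Q(\alpha)}\ \big|\ \mathcal Z,\ Q|_{V'}=Q'\big].$$

Conditioning on $\mathcal Z$ and on the polar form of $Q'$ is the same as fixing $B_Q$. Hence every $f_\alpha$ is admissible on $V'$.

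The characters indexed by $A\wedge V$ are constant on $\mathcal Z$. By (3), for each $\xi$ there is an $\alpha\in A$ such that

$$|\Sigma_\xi|=2^{u(u+1)/2}\,\big|\hat f_\alpha(\pi M_\xi\pi^\intercal)\big|. \tag{9}$$

The matrix on the right has rank at most $r$.

*Step 5: count repetitions.* We claim that at most $2^{r^2}$ maps $\xi$ give the same matrix $\pi M_\xi\pi^\intercal$.

Let $A_0=\xi(N)$, which is fixed and contains $A$. Let $\bar T$ be $T_{\xi,J}$ followed by the quotient map $V\to V/A_0$. The matrix $\pi M_\xi\pi^\intercal$ determines $\bar T\bar T^\intercal$.

Injectivity of $\xi$ gives $\ker\bar T\cap N^\perp=N$. Taking orthogonal complements gives $(\ker\bar T)^\perp+N=N^\perp$. Since $\bar T$ vanishes on $N$,

$$\operatorname{im}(\bar T\bar T^\intercal)=\bar T\big((\ker\bar T)^\perp\big)=\bar T(N^\perp)=\xi(N^\perp)/A_0 .$$

The image of $\xi$ is therefore determined. There are at most $2^{r^2}$ linear maps from $N^\perp$ to that image, which proves the claim.

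Now square (9) and sum over $\xi$, allowing all $2^u$ values of $\alpha$. We obtain

$$\sum_\xi\Sigma_\xi^2\le2^{u(u+1)+u+r^2}w_r .$$

Since $u$ is an integer at most $r/2$, we have $u^2+2u\le r^2$. This proves (7). ∎

*Proof of Theorem 3.3.* For $r>\sqrt n$, the bound follows from $w_r\le2^n$. Assume $r\le\sqrt n$, and let $f$ be admissible in some dimension $m\le n$.

The Fourier weight on all alternating matrices is $\mathbb E\big(\mathbb E[f\mid B_Q]\big)^2\le1$.

For $1\le\ell\le r$, form $c$ as in Lemma B.1 with $\ell$ columns, and form $g$ from $c$ as in Lemma A.3. Every non-alternating symmetric matrix of rank $\ell$ is $TT^\intercal$ for some injective $T$. Their total Fourier weight is therefore at most

$$\|c\|^2=\mathbb E[fg]\le\|f\|_{t/(t-1)}\,\|g\|_t\le2^{n/t}\,2^{r^2t+2r^2}\sqrt{w_r}$$

for every even $t\ge2$. Here we used $\|f\|_1\le1$, $\|f\|_\infty\le2^n$ and the two lemmas.

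Sum over $\ell$ and take the supremum over $f$:

$$w_r\le1+r\,2^{n/t+r^2t+2r^2}\sqrt{w_r}.$$

Since $w_r\ge1$ and $1+r\le2^{r^2}$, this gives $\sqrt{w_r}\le2^{n/t+r^2t+3r^2}$. Choose an even $t$ between $\sqrt n/r$ and $\sqrt n/r+2$. The exponent is then at most $2r\sqrt n+5r^2\le7r\sqrt n$. ∎

## Appendix C. Proof of Proposition 3.4

Return to $V=\mathbb F_2^n$, and let $f$ be the density of the rule. Since $\mathbb E[f\mid B_Q]=1$, we have $\hat f(0)=1$, and $\hat f$ vanishes on all other alternating matrices.

*Step 1: expand the collision probability.* Given $B|_A$, the possible restrictions $Q|_A$ differ by linear functions on $A$. Parseval's identity gives

$$2^k\sum_\sigma p(\sigma\mid A,B|_A)^2=\sum_{a\in A}\mathbb E\big[f\chi_{aa^\intercal}\ \big|\ B|_A\big]^2 .$$

Average over $B|_A$ and apply Parseval again. The result is the Fourier weight of $f$ on the disjoint cosets $aa^\intercal+A\wedge V$, $a\in A$. Every matrix in these cosets vanishes as a bilinear form on $A^\perp\times A^\perp$. Therefore

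$$2^k\,\mathbb E_{A,B}\sum_\sigma p(\sigma\mid A,B|_A)^2\le1+\sum_{M\text{ non-alternating}}\lambda(M)\hat f(M)^2, \tag{10}$$

where $\lambda(M)$ is the probability that $M$ vanishes on a uniform $j$-dimensional subspace $A^\perp$.

*Step 2: bound the multiplier.* For non-alternating $M$ of rank $r$, we show that

$$\lambda(M)\le2^{-j}\qquad\text{and}\qquad\lambda(M)\le5\cdot2^{-j\min(r,j)/12}. \tag{11}$$

We have $h^\intercal Mh=h\cdot\operatorname{diag}M$. Vanishing on $A^\perp$ thus forces the nonzero vector $\operatorname{diag}M$ into $A$. This has probability at most $2^{-j}$.

For the second bound, replace $A^\perp$ by the span of $j$ independent uniform vectors $h_1,\dots,h_j$. That span can be extended to a uniform $j$-dimensional subspace, so the replacement cannot lower the probability.

Put $j_1=\lceil j/2\rceil$ and $u=\lfloor\min(r,j_1)/2\rfloor$. The vectors $Mh_1,\dots,Mh_{j_1}$ are independent and uniform in an $r$-dimensional space. By a union bound over subspaces, their span has dimension at most $u$ with probability at most

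$$4\cdot2^{-(r-u)(j_1-u)}\le4\cdot2^{-rj/8}.$$

Otherwise their span has dimension at least $\min(r,j)/4$. The remaining $j-j_1\ge j/3$ vectors must all be orthogonal to it, which has probability at most $2^{-j\min(r,j)/12}$. This proves (11).

*Step 3: sum over ranks.* Recall that $j\ge340\sqrt n$, so $14\sqrt n\le j/24$. Split the sum in (10) into three ranges.

- Ranks at most $24$ contribute at most $2^{-j}2^{336\sqrt n}$, by Theorem 3.3.
- Ranks from $25$ to $j$ contribute at most $\sum_{r\ge25}5\cdot2^{-jr/12+14r\sqrt n}\le\sum_{r\ge25}5\cdot2^{-jr/24}\le10\cdot2^{-j}$.
- Ranks above $j$ contribute at most $5\cdot2^{-j^2/12}\,2^n\le5\cdot2^{-j}$, since $\|f\|_2^2\le2^n$.

The total is at most $2^{-j}(2^{336\sqrt n}+15)\le2^{340\sqrt n-j}$. ∎
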